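# A Tower-of-Exponentials Lower Bound for End-to-End Deep Learning based on Concurrent Sub-systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a deep network is adapted in a control system, it matters how long the errors take to become small, and not only whether they do. Recently, Li and Cheah proposed to avoid vanishing gradients in sigmoid networks by training all layers concurrently as two-layer sub-systems. However, their convergence analysis gives no bound on the training time. This paper shows that no bound that is elementary in the depth is possible. For two training examples and one sigmoid neuron per layer, we prove that all sub-system errors converge to zero, but only after a tower of exponentials whose height is the number of layers. An upper bound matches this height to within one. The ideal weights and the initial weights can be bounded independently of the depth, and the result holds for every sufficiently small gain. From the same initial weights, layer-wise learning with the same update law takes time linear in the depth.

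**Keywords:** End-to-End learning, Sigmoid, Vanishing gradient, Windup, Lower bound

## I. Introduction

A learning law is useful for control only if its transient ends within a reasonable time. In deep networks, a classical obstacle is that an error signal propagated through many stages can shrink exponentially [2]. It is therefore important to know whether laws that avoid long backward paths also avoid long transients.

Several results quantify the cost of depth. In [3], it was proved that gradient descent on linear networks of width one can need a number of steps exponential in the depth, and a nearly matching upper bound was given. In [4], a constant-factor slowdown per layer was established for wide networks, up to a depth at which rounding of the activations takes over. However, these bounds are only exponential in the depth, and they do not concern layers that learn from separate errors.

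Layer-wise learning trains one layer at a time through a temporary output layer, and an analytic framework for it was developed in [5]. In [6], all layers were instead trained simultaneously on local losses. The convergence bound there contains a delay term determined by the preceding layer, and in the experiments simultaneous training quickly caught up with sequential training. In [7], concurrent Forward-Forward updates were analyzed near initialization, and an upper bound was obtained on the error caused by the motion of earlier layers.

In [1], Li and Cheah trained two-layer sub-systems concurrently, with smooth saturating activations, and combined their outputs in a collaborative layer. They argued that gradients do not easily vanish in this scheme. They also stated that all errors converge under a gain condition, using a Lyapunov argument that discards higher-order terms after pretraining. This leaves open whether the result extends, with a useful rate, beyond small initial errors.

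In this paper, we show that it does not. Let $E_m$ denote the $m$-fold iterate of the exponential function. We give a network with $m$ sub-systems whose first hidden weight starts at a negative constant $-W$. Its errors converge to zero, but the time they take to settle lies between $E_m(c_0W)$ and $E_{m+1}(W)$. Layer-wise learning takes time $O(m)$. We are not aware of a published lower bound for local learning that is superexponential in the depth.

The mechanism resembles integrator windup [8]. A saturated layer emits a very small signal for an exponentially long time. The next layer integrates this signal and acquires an exponentially large weight. When the first layer recovers, that weight saturates the next layer exponentially more deeply, and the process repeats. The qualitative idea that changes in lower layers can saturate upper layers appears in [9]. Our monotone quantity is inspired by the balance invariants of gradient flow [10], and the Appendix adapts the margin argument for the perceptron [11].

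## II. Convergence Time of End-to-End Learning with Concurrent Sub-systems

Consider the network of [1] with $m$ sub-systems, each having one hidden weight $w_j$ and one output weight $a_j$. For an example $(x_1,y)$, the features, outputs and errors are

$$
x_{j+1}=\sigma(w_jx_j),\qquad \hat y_j=\phi(a_jx_{j+1}),\qquad e_j=y-\hat y_j. \tag{1}
$$

The collaborative layer does not affect the sub-systems and is omitted. The hidden activation is the logistic function with a fixed offset:

$$
\sigma(z)=\frac1{1+e^{5-z}},\qquad \nu=\sigma(0).
$$

The output activation $\phi$ is nondecreasing with Lipschitz constant $f$, equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and satisfies

$$
\min\{\phi(1+\varepsilon),\,1-\phi(2-\varepsilon)\}\ge e^{-1/\varepsilon},\qquad 0<\varepsilon\le\tfrac12. \tag{2}
$$

A smooth example is $\phi(s)=\psi(s-1)/(\psi(s-1)+\psi(2-s))$, where $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise. The piecewise linear ramp also qualifies.

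The training set consists of $(x_1,y)=(\tfrac12,0)$ and $(1,1)$. Each epoch presents both examples, in an arbitrary order that may change between epochs. We call the two updates the *0-step* and the *1-step*, according to the label. After each forward pass, all sub-systems apply the update laws (14) and (15) of [1], with $\alpha_j=\alpha_j^{\triangleright}=1$:

$$
\Delta a_j=L_je_jx_{j+1},\qquad \Delta w_j=L_je_jg_j,\qquad g_j=a_jx_jx_{j+1}(1-x_{j+1}). \tag{3}
$$

The gains may vary from step to step, subject to

$$
\frac{\eta}{1+g_j^2}\le L_j\le\eta . \tag{4}
$$

This covers both constant and normalized gains. With $L_j=\eta$, law (3) is also the synchronous algorithm of [6], with the convex local loss whose derivative is $\phi(s)-y$.

The initial weights are assumed to satisfy

$$
a_1\ge20,\qquad w_1\le-W/2,\qquad 0\le a_j\le jW,\quad |w_j|\le jW\quad(1\le j\le m). \tag{5}
$$

For example, one may take $a_j=20$ for all $j$, $w_1=-W$, and $w_j=0$ for $j\ge2$.

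Epoch $k=0,1,\dots$ is assigned the *time* $\eta k$. The state at time $t$ is the state at the start of the first epoch with $\eta k\ge t$. The positive constants $c,C$ may change from line to line. They, and the constants $\varepsilon_0,\eta_0,\Lambda,B_0$ below, depend only on $\phi$. We take $\varepsilon_0\le\nu/100$ and $0<\eta\le\eta_0\le\min\{1/20,1/f\}$. A time interval of length $\ell\ge1$ then contains between $\ell/(2\eta)$ and $2\ell/\eta$ epochs.

Consider one sub-system with state $(a,w)$, input $x\in(0,1]$ and feature $v=\sigma(wx)$. Its updates have the following properties.

**(i)** Both increments are nonpositive on a 0-step, and they vanish unless $av>1$. Both are nonnegative on a 1-step, and they vanish unless $av<2$. In particular, $a$ remains nonnegative.

**(ii)** On every step, $|\Delta a|\le\eta v$ and

$$
\Delta w=x(1-v)\,a\,\Delta a. \tag{6}
$$

On a 1-step, $\Delta w\le\eta x\min\{2,av\}$.

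**(iii)** Within an epoch, the state used on the 1-step is coordinatewise at most the state used on the 0-step. This follows from (i) for either order.

Summing the increments shows that, for $t\ge jW$, every state of sub-system $j$ up to time $t$ satisfies

$$
a_j\le3t,\qquad -7t^2\le w_j\le5t,\qquad a_j^2+|w_j|\le16t^2. \tag{7}
$$

The analysis treats two phases: the recovery of a sub-system whose inputs have settled, and the windup of its successor. In epoch $k$, let $p_k,q_k$ be the inputs of a sub-system on the 0-step and the 1-step, and let $P_k,Q_k$ be the corresponding features. Define

$$
K=\{(p,q):\ \nu\le p\le0.52q,\ \ q\le1\}.
$$

A sequence of pairs is *$\varepsilon$-steady from time $t$* if it converges to a point of $K$ and, from time $t$ on, each coordinate is within $\varepsilon$ of its limit. A sub-system is *ready at time $t$* if its inputs are $\varepsilon_0$-steady from time $t$, with limit $(p,q)$, and its state at time $t$ satisfies

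$$
a\ge20,\qquad wq\le3. \tag{8}
$$

An epoch is *reversed* for a sub-system if its 1-step uses a weight $w\le0$.

**Lemma 1 (Recovery).** *Suppose a sub-system is ready at time $t$, and $a^2+|w|\le D$ at that time. Then the following hold from time $t$ on.*

*(a) Condition (8) persists, $w\ge-D$, and $a^2\le CD$. Summing over all steps, $\eta\sum|e|v\le CD^2$.*

*(b) The weights converge, $\sum|e|<\infty$, and $(P_k,Q_k)$ converges to a point of $K$.*

*(c) Every reversed epoch has an error of magnitude at least $1/2$, and $\eta\sum_{k\text{ reversed}}Q_k\le CD^2$.*

*(d) Suppose the inputs are $\varepsilon$-steady from time $t'\ge t$, where $0<\varepsilon\le\varepsilon_0$. Then from time $t'+\exp(CD+C/\varepsilon)$ the features are $\Lambda\varepsilon$-steady and $|e|\le\Lambda\varepsilon$. Here $\Lambda\ge2$ is a constant.*

**Proof.** (a) Steadiness gives $p_k\le0.53q$ and $0.99q\le q_k\le1.01q$. Suppose (8) holds before a step.

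On a 0-step, $v\le\sigma(1.59)<1/25$, so $a$ can decrease only if $a>25$. A nonzero 1-step requires $v<1/10$, hence $wq_k<5-\ln9$ and $wq<2.84$. It increases $w$ by at most $2\eta\le0.1$. Thus (8) persists.

Since $\sigma(3.03)<1/8$, we have

$$
x(1-v)\le0.53q\ \text{ on 0-steps},\qquad x(1-v)\ge0.86q\ \text{ on 1-steps}. \tag{9}
$$

Define $M=w-0.35\,q\,a^2$. Using (6), (9), property (i) and $|\Delta a|\le a/400$, we obtain

$$
\Delta M=\big(x(1-v)-0.7q\big)a\Delta a-0.35q(\Delta a)^2\ \ge\ 0.15\,q\,a|\Delta a|. \tag{10}
$$

Therefore $-D\le M\le w\le3/\nu$ at all later steps. This gives $a^2\le CD$ and $\sum a|\Delta a|\le CD$. Finally, $|\Delta a|=L|e|v$ and $L\ge\eta/(1+a^2)\ge\eta/(CD)$, which proves (a).

(b) By (6) and $\sum a|\Delta a|<\infty$, both weights converge. Since $v\ge\sigma(-D)$, part (a) gives $\sum|e|<\infty$. By (2), the limits satisfy $aP\le1$ and $aQ\ge2$. Hence $Q\ge2P$, which forces $w>0$ and $P>\nu$.

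(c) Let a reversed epoch use $(a,w)$ on its 1-step and $(a',w')$ on its 0-step. By (iii), $a'\ge a$ and

$$
P_k=\sigma(w'p_k)\ge\sigma(wp_k)\ge\sigma(wq_k)=Q_k.
$$

The two errors $e^0,e^1$ therefore satisfy

$$
|e^0|+|e^1|=\phi(a'P_k)+1-\phi(aQ_k)\ge1.
$$

It follows that $Q_k\le|e^0|P_k+|e^1|Q_k$, and (a) bounds the sum.

Part (d) is proved in the Appendix. ∎

By part (c), a sub-system sends only a polynomial amount of signal on the 1-steps of its reversed epochs, however many such epochs there are. The next lemma shows that it sends exponentially more on the 0-steps. Set $\Gamma=100/\nu$.

**Lemma 2 (Windup).** *Let $B\ge\max\{B_0,(j+1)W\}$ and $B'=\exp(B^3)$. Suppose sub-system $j$ is ready at time $B$, and $w_j\le-\Gamma\ln B$ at that time.*

*(a) During $[B,2B]$, sub-system $j$ outputs $0$ on both examples, and $x_{j+1}+g_j\le1/B$.*

*(b) If $j<m$, then at time $B'$ we have $w_{j+1}\le-B^5/2$ and $a_{j+1}\ge20$.*

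*(c) If $j<m$, then in every epoch of $[B,B')$, sub-system $j$ or $j+1$ has an error of magnitude at least $1/2$.*

**Proof.** Throughout, $B_0$ is taken sufficiently large. Let $-H$ be the value of $w_j$ at time $B$, and let $(p,q)$ be the limiting inputs of sub-system $j$. Then $pH,qH\ge100\ln B$, and $H\le7B^2$ by (7). Set

$$
N=e^{0.9qH},\qquad I=[B,B+N).
$$

We have $N\ge B^{90}$ and $B+N<B'$.

*Step 1: sub-system $j$ remains saturated during $I$.* As long as $w_j\le-H+1$ and $a_j\le4B$, its features satisfy

$$
P_k\le e^{-0.99pH}\le B^{-99},\qquad Q_k\le e^{-0.99qH}\le B^{-99}. \tag{11}
$$

Its outputs are then zero, so its 0-steps vanish. Over any initial part of $I$ on which (11) holds,

$$
\eta\sum Q_k\le2Ne^{-0.99qH}\le2B^{-9}. \tag{12}
$$

By (ii), $a_j$ increases by at most $2B^{-9}$ and $w_j$ by at most $8B^{-8}$. Since $a_j\le3B$ at time $B$, induction over the steps shows that (11) and (12) hold throughout $I$. This proves (a). Moreover, $w_j\ge-H$ throughout $I$, so

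$$
P_k\ge\nu e^{-0.53qH}. \tag{13}
$$

*Step 2: the next weight winds up.* Write $(\tilde a,\tilde w)=(a_{j+1},w_{j+1})$ and $R=B^5$. By (7), $-R<\tilde w\le5B$ at time $B$. By (ii) and (12), the total increase of $\tilde w$ during $I$ is at most $1$.

Suppose that $\tilde w$ stays above $-R$ after every step of $I$. Then $|\tilde w|\le R$, and by (11) both features of sub-system $j+1$ lie in $[0.99\nu,1.01\nu]$. The weight $\tilde a$ can increase only when $\tilde a<2/(0.99\nu)$, so it remains at most $3B$. Consequently $g_{j+1}\le1$ and $L_{j+1}\ge\eta/2$.

Let $s^0,s^1$ be the arguments of $\phi$ in this sub-system on the two steps of an epoch. Property (iii) gives $s^1\le1.03s^0$. Thus either $s^0\ge1.5$ or $s^1\le1.55$, and by (2) one error has magnitude at least $c$.

The total variation of $\tilde a$ during $I$ is therefore at least $cN$. Since $0\le\tilde a\le3B$ and $N\ge B^{90}$, its decreases alone sum to at least $cN$, with a smaller $c$. Each decrease occurs on a 0-step with $\tilde a>1$. By (6) and (13), the decreases of $\tilde w$ sum to at least

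$$
cNe^{-0.53qH}=ce^{0.37qH}\ge cB^{37}.
$$

This exceeds $R+5B+1$, a contradiction.

Hence there is a first step in $I$ after which $\tilde w\le-R$. It is a nonzero 0-step with feature at most $1.01\nu$, so $\tilde a\ge20$ after it. As long as $\tilde w<0$, all later features are at most $\nu$, and $\tilde a$ can decrease only from a value above $1/\nu$. Thus $\tilde a\ge20$ persists while $\tilde w<0$.

*Step 3: the weight cannot unwind before time $B'$.* Consider the subsequent 1-steps before time $B'$, for as long as $\tilde w\le-R/2$.

Those in epochs that are reversed for sub-system $j$ increase $\tilde w$ by at most

$$
2\eta\sum_{k\text{ reversed}}Q_k\le CB^4
$$

in total. Here we used (ii) and Lemma 1(c) with $D=16B^2$.

In every other epoch, $Q_k>\nu$, so the feature of sub-system $j+1$ on the 1-step is at most $e^{-\nu R/2}$. By (ii) and (7), these steps increase $\tilde w$ by at most

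$$
2B'\cdot3B'e^{-\nu R/2}=6\exp(2B^3-\nu B^5/2)\le1
$$

in total. Since $CB^4+1<R/2$, the inequality $\tilde w\le-R/2$ persists through time $B'$. This proves (b).

For (c), the epochs that are reversed for sub-system $j$ are covered by Lemma 1(c). Any other epoch of $[B,B')$ comes after $I$. On its 1-step, the argument of $\phi$ in sub-system $j+1$ is at most $3B'e^{-\nu R/2}<1$, so $e_{j+1}=1$. ∎

**Theorem.** *There are constants $c_0,\eta_0,W_0>0$, depending only on $\phi$, with the following property. Let $m\ge1$, $0<\eta\le\eta_0$ and $W\ge W_0$. Train network (1) on the two examples by the laws (3), with any gains satisfying (4) and any initial weights satisfying (5). Then:*

1. *All weights converge, and the errors of every sub-system are absolutely summable.*
2. *There is a time $T\ge E_m(c_0W)$ such that every epoch before time $T$ has a sub-system error of magnitude at least $1/2$. On every 1-step during $[T,2T]$, the deepest sub-system has $e_m=1$, while $x_{m+1}+g_m\le1/T$.*
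3. *From time $E_{m+1}(W)$ on, all sub-system errors have magnitude at most $1/4$.*

**Proof.** Let $c_0=1/(4\Gamma)$ and define

$$
B_1=e^{c_0W},\qquad B_{j+1}=\exp(B_j^3).
$$

For sufficiently large $W_0$, we have $B_j\ge\max\{B_0,\Lambda^j,(j+1)W\}$ for every $j$. We prove by induction on $j\le m$ that

$$
\text{at time }B_j,\text{ sub-system }j\text{ is ready and }w_j\le-\Gamma\ln B_j. \tag{14}
$$

The first sub-system has constant inputs $(\tfrac12,1)\in K$. It is ready at time $0$, and hence at all times. While $w_1\le-W/4$, its total increase before time $B_1$ is at most $6B_1^2e^{-W/4}<1$, by (ii) and (7). Thus $w_1\le-W/4=-\Gamma\ln B_1$ through time $B_1$. This proves (14) for $j=1$.

Suppose (14) holds up to index $j$. By Lemma 1(a) and (7), sub-systems $1,\dots,j$ are all ready at time $B_j$, with $D=16B_j^2$. Apply Lemma 1(d) successively to $i=1,\dots,j$, with tolerances

$$
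\varepsilon_i=\varepsilon_0\Lambda^{i-j-1}.
$$

The first inputs are constant, and each application supplies the steadiness required by the next. The features of sub-system $j$ are therefore $\varepsilon_0$-steady from time

$$
B_j+j\exp(CB_j^2+C\Lambda^j)\le B_{j+1}, \tag{15}
$$

where the inequality holds for large $W_0$ because $j\le\Lambda^j\le B_j$. From that time on, all errors of sub-systems $1,\dots,j$ have magnitude at most $\varepsilon_0$.

If $j<m$, Lemma 2(b) shows that at time $B_{j+1}$,

$$
a_{j+1}\ge20,\qquad w_{j+1}\le-B_j^5/2\le-\Gamma B_j^3=-\Gamma\ln B_{j+1}.
$$

Together with (15), this proves (14) for $j+1$.

Statement 1 now follows from Lemma 1(b). For statement 2, take $T=B_m\ge E_m(c_0W)$. All epochs before $B_1$ are reversed for the first sub-system, so Lemma 1(c) applies to them. Lemma 2(c) covers each interval $[B_j,B_{j+1})$ with $j<m$, and Lemma 2(a) covers $[T,2T]$.

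For statement 3, let $X_j=4B_j^3$. Then $X_1\le e^W$ and $X_{j+1}\le e^{X_j}$, so $B_{m+1}\le E_{m+1}(W)$. The claim follows from (15) with $j=m$. ∎

## III. Case Studies

This section applies the analysis to layer-wise learning, to the conditions used in [1], and to random initialization.

### A. Layer-wise Learning from the Same Weights

Suppose, in addition to (5), that $20\le a_j\le W$ and $-W\le w_j\le3$ for all $j$. The example after (5) has this form.

**Proposition.** *For $0<\delta<1$, training the sub-systems one at a time by (3) and (4) makes all errors at most $\delta$ in magnitude within $C_Wm/(\eta\delta)$ epochs. The constant $C_W$ depends only on $W$ and $\phi$.*

**Proof.** Let $\delta'=\min\{\delta,e^{-100}\}$. Suppose the current sub-system has constant inputs in $K$, as the first one does. It is ready with $D=2W^2$. By Lemma 1(a) and $v\ge\sigma(-D)$, an epoch with both errors below $\delta'$ in magnitude occurs within $C_W/(\eta\delta)$ epochs.

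Freeze the state used on the 1-step of that epoch. By (iii), both errors at this state are below $\delta'$ in magnitude. By (2), its features satisfy $aP\le1.01$ and $aQ\ge1.99$. Hence $w>0$ and $(P,Q)\in K$, so the argument applies to the next sub-system. ∎

The initial saturation thus costs layer-wise learning only a constant. The tower is caused by updating the layers concurrently.

### B. Ideal Weights, Gain Condition and Objective Function

The example has ideal weights of size less than $26$ at every depth:

$$
a_j=20,\qquad w_1=3,\qquad w_j=3/\sigma(3)\quad(j\ge2).
$$

With these weights, every feature for label 1 equals $\sigma(3)>0.1$. By induction, every feature for label 0 is at most $\sigma(1.5)<0.03<\sigma(3)/2$. All sub-systems are therefore exact simultaneously.

For scalar outputs, the gain condition of [1] reads $L_jd_j<2/f$, where it suffices that $d_j$ bounds $x_{j+1}^2+g_j^2$. The gain $L_j=\eta/(1+g_j^2)$ satisfies it when $d_j$ is evaluated at each step. Moreover, (7) and Lemma 1(a) bound $a_j$ over the entire run, independently of $\eta$. Every sufficiently small constant gain therefore satisfies the condition with a single $d_j$ for the entire run. The Theorem covers both choices.

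For such a constant gain, the argument of [1] seeks an inequality

$$
\Delta V\le-\gamma\eta\sum_je_j^2,\qquad V\ge0,\quad\gamma>0. \tag{16}
$$

Summing (16) and using statement 2 gives

$$
V(0)/\gamma\ \ge\ E_m(c_0W)/4.
$$

In [1], $V$ is the squared distance to the ideal weights, and a small gain gives $\gamma=1/f$. For the example after (5), with bounded collaborative weights, this ratio is only $O(mW^2)$. Thus (16) fails for that function at large depth. No other function can satisfy it with a ratio $V(0)/\gamma$ that is elementary in $m$.

The proof in [1] also assumes small errors after pretraining, and ideal weights for the features present in each epoch. Our run starts with a large error, and its intermediate features need not separate the examples. The Theorem shows that these assumptions cannot be replaced by bounded initial weights and an exactly representable task while retaining an elementary rate.

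### C. Random Initialization

Let $a_j=20$, and let the $w_j$ be independent standard Gaussian variables. Then (5) holds for $W=W_0$ with probability at least

$$
\Pr(-W_0\le w_1\le-W_0/2)\prod_{j=2}^{\infty}\Pr(|w_j|\le jW_0)>0.
$$

This probability is very small, but it does not depend on $m$. Hence the expected time until an epoch has all errors below $1/2$ in magnitude is at least $c\,E_m(c_0W_0)$.

## IV. Conclusion

In this paper, concurrent training of sigmoid sub-systems has been shown to need a tower of exponentials in the depth, on a task that layer-wise learning solves in linear time. The height of the tower has been determined to within one. Although no error is propagated through more than two layers, the training process itself makes the gradients vanish.

The construction uses width one, a fixed activation offset, and an output activation that attains both labels. Wide randomly initialized networks and trainable biases are not covered. The bound concerns the sub-system errors, including that of the deepest sub-system, which is the one used for online control in [1]. It does not apply to the collaborative output, which can rely on the first sub-system.

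## Appendix

We prove Lemma 1(d). By part (a) and $v\ge\sigma(-D)$, at most $CD^2e^{1/\varepsilon}/(\eta\sigma(-D))$ epochs after time $t'$ have an error of magnitude at least $e^{-1/\varepsilon}$. Hence an epoch $k$ in which both errors are smaller is completed by time $t'+\exp(CD+C/\varepsilon)$.

Let $\omega=(a,w)$ be the state used on its 1-step, and write $s(\omega,x)=a\sigma(wx)$. By (2) and (iii),

$$
s(\omega,p_k)\le1+\varepsilon,\qquad s(\omega,q_k)\ge2-\varepsilon.
$$

These inequalities and (8) give $0<w\le3/\nu$ and $20\le a\le2/\nu$. On the unit neighborhood of this fixed rectangle, and for $0\le x\le1$, the first and second derivatives of $s$ are bounded by a constant. Below, $\nabla$ denotes the gradient with respect to the state.

Set $d=(-0.7qa,1)$. Then

$$
\nabla s(\omega,x)\cdot d=s(\omega,x)\big(x(1-\sigma(wx))-0.7q\big).
$$

By the bounds in (9) and $s(\omega,x)\ge20\nu$, this is at most $-c$ for $x=p_k$ and at least $c$ for $x=q_k$.

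Let $\omega^\circ=\omega+\lambda\varepsilon d$. For every $i\ge k$, the inputs $p_i,q_i$ are within $2\varepsilon$ of $p_k,q_k$. Taylor's formula therefore gives

$$
\begin{aligned}
s(\omega^\circ,p_i)&\le1+C\varepsilon-c\lambda\varepsilon+C\lambda^2\varepsilon^2,\\
s(\omega^\circ,q_i)&\ge2-C\varepsilon+c\lambda\varepsilon-C\lambda^2\varepsilon^2.
\end{aligned}
$$

Choose first the constant $\lambda$ large, and then $\varepsilon_0$ small. We obtain

$$
s(\omega^\circ,p_i)\le1-\varepsilon,\qquad s(\omega^\circ,q_i)\ge2+\varepsilon\qquad(i\ge k), \tag{17}
$$

and $\rho:=\|\omega-\omega^\circ\|\le C\varepsilon\le1/2$.

Consider the 1-step of epoch $k$, or any later step, taken from a state $\omega'$ with $\|\omega'-\omega^\circ\|\le\rho$. For sufficiently small $\varepsilon_0$,

$$
\big|s(\omega^\circ,x)-s(\omega',x)-\nabla s(\omega',x)\cdot(\omega^\circ-\omega')\big|\le C\rho^2\le\varepsilon. \tag{18}
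$$

On a nonzero 0-step, $|e|\le f\,(s(\omega',x)-1)$. On a nonzero 1-step, $|e|\le f\,(2-s(\omega',x))$. In both cases the margin in (17) absorbs the remainder in (18), so

$$
e\,\nabla s(\omega',x)\cdot(\omega^\circ-\omega')\ge e^2/f.
$$

The increment in (3) equals $Le\nabla s(\omega',x)$. For sufficiently small $\eta_0$, it follows that

$$
\Delta\|\omega'-\omega^\circ\|^2\le-Le^2\Big(\frac2f-\eta\|\nabla s(\omega',x)\|^2\Big)\le0.
$$

By induction, all later states lie within $\rho$ of $\omega^\circ$, and hence within $2\rho$ of their limit. In this region, the features and outputs are uniformly Lipschitz in the state and the input. By part (b), the limiting errors are zero and the limiting features lie in $K$. This proves Lemma 1(d) for a suitable constant $\Lambda\ge2$. ∎
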